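\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\def\bR{\mathbb{R}}
\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}\def\cK{\mathcal{K}}
\def\eps{\varepsilon}

\title{A Level Set Method with $\widetilde O(\sqrt r)$ Newton Steps for\\ Nuclear Norm Multivariate Regression with a Rank-$r$ Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nuclear norm minimization for the regression operator $X\mapsto A_1XA_2$, in least-squares constrained and in regularized form. The known iteration bounds for high accuracy are polynomial either in the condition number $\kappa$ of the operator or in the dimension $N$. We prove that both can be replaced by the rank $r$ of the solution. Accuracy $\eps$ is reached from a cold start in $\widetilde O(\sqrt r)$ Newton steps, where $\widetilde O$ hides powers of $\log(N\kappa/\eps)$. Each step uses $\widetilde O(1)$ eigenvalue decompositions of order $N$ and inverts one matrix of order $\widetilde O(rN)$. The rank need not be known, and no strict complementarity, singular value gap or statistical model is assumed. The method generates a relaxation of the dual constraint from a truncated SVD of the current fit. Solving the relaxation halves the error bound, and the relaxation has a self-concordant barrier with parameter $\widetilde O(r)$. The analysis is in exact arithmetic, with eigenvalue decompositions as primitives, and does not cover matrix completion.
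\end{abstract}

\section{Introduction}

This paper concerns the cost of solving the problem
\begin{equation}\label{eq:cp}\tag{CP($\varrho$)}
\min_{X\in\bR^{m\times n}}\|X\|_*\quad\text{s.t.}\quad\|\cA X-B\|\leqslant\varrho,
\end{equation}
assumed feasible with $0<\varrho<\|B\|$, and its regularized counterpart
\begin{equation}\label{eq:ls}\tag{LS($\lambda$)}
\min_{X\in\bR^{m\times n}}\lambda\|X\|_*+\frac12\|\cA X-B\|^2 .
\end{equation}
Here $\|\cdot\|_*$ and $\|\cdot\|$ are the nuclear and Frobenius norms, and
\begin{equation}\label{eq:kron}
\cA X=A_1XA_2
\end{equation}
for arbitrary nonzero matrices $A_1$ and $A_2$. The case $A_2=I$ is low-rank multivariate regression \cite{YELM,LMY}, and the case $A_1=I$ is weighted singular value thresholding \cite{DGLS}. We write $N:=\rank A_1+\rank A_2$, and $\kappa$ for the ratio of the largest to the smallest nonzero singular value of $\cA$.

When $\kappa=1$, one SVD solves \eqref{eq:ls} \cite{CCS}. Closed forms also exist when the singular vectors of the data are suitably aligned \cite{YS}. For general data, accelerated proximal gradient methods \cite{TY,LMY}, in their strongly convex form, need $\widetilde O(\kappa)$ SVDs. Frank--Wolfe variants converge linearly with partial SVDs \cite{AHHL,Garber}, at rates that depend on a strong convexity or growth constant. Interior point methods \cite{NN,LV} depend on $\kappa$ only logarithmically. However, they take $\widetilde O(\sqrt N)$ steps, and for square matrices their Newton systems have $\Theta(N^2)$ unknowns. The bound of the fast solver in \cite{HJSTZ} is then at least $N^{2\omega}$, where $\omega$ is the exponent of matrix multiplication.

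Practical solvers rely on the solution having low rank. The level set method of Li, Sun and Toh \cite{LST}, a variant of the approach in \cite{BF}, reduces \eqref{eq:cp} to a sequence of problems \eqref{eq:ls}. For polyhedral regularizers it has been combined with adaptive sieving \cite{LSY}. Ma, Ma and Sun \cite{MMS} carried this program over to the nuclear norm. Their proximal generation method, which is related to \cite{HO,LLTT}, generates low-rank factors by an occasional SVD and optimizes them in between. They observe that a few such SVDs suffice, and they recommend decreasing $\lambda$ from its largest useful value to keep the ranks small. Their guarantees are a local rate for the outer iteration and a sublinear rate for the inner one, and neither improves when the rank is small. This raises the question we answer here: \emph{does a low-rank solution, by itself, make the regression problem easy?}

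We show that it does. Put $L:=\log(N\kappa/\eps)$, where $\eps$ is the accuracy of the fit $\cA X$ relative to $\|B\|$. Our contributions, for operators of the form \eqref{eq:kron}, are the following.
\begin{enumerate}
\item Let $k(\lambda)$ be the number of singular values of $\cA^*B$ that exceed $\lambda$. It is known in advance and is at most the rank of the solution of \eqref{eq:ls}. We give a Newton generation method that solves \eqref{eq:ls} in $O(\sqrt{k(\lambda)}\,L^{7/2})$ Newton steps. Each step uses $O(L)$ eigenvalue decompositions of order $N$ and inverts one matrix of order $O(k(\lambda)L^3N)$.
\item We give a level set method all of whose subproblems satisfy $k(\lambda)<2r$, where $r$ is the unknown rank of the solution of \eqref{eq:cp}. Hence \eqref{eq:cp} is solved in $O(\sqrt r\,L^{9/2})$ Newton steps. After the data are diagonalized, the total work is $\sqrt r\,L^{O(1)}$ eigenvalue decompositions and $r^{\omega+1/2}N^\omega L^{O(1)}$ arithmetic operations (Theorem~\ref{th:main}).
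\end{enumerate}
For bounded rank, the problem therefore costs polylogarithmically many dense matrix operations of order $N$. To our knowledge, no earlier bound of this kind was known, even with $r$ fixed. For $r$ of order $N$, our bounds match those of the classical interior point method up to logarithmic factors.

The main new ingredient is an error bound (Theorem~\ref{th:error}). We write the dual constraint as a linear matrix inequality at logarithmically many diagonal scalings. We then loosen each copy on the complement of the leading singular subspaces of the current fit. The balanced factors of the solution can be rotated so that their contributions to this complement are mutually orthogonal. As a result, the error caused by loosening involves the square root of the rank and no condition number.

Several of our tools have precedents. Shifted barriers were used for warm starts by Freund \cite{Freund}. Treating a product of norms through a scalar scaling is familiar from Petersen's lemma \cite{Petersen}. Our singular value estimate adapts the argument for Lyapunov equations in \cite{Penzl,BT}. Splitting an interior point Hessian into a low-rank part and a well-conditioned part goes back to \cite{TK,ZL}. Those works reduce the cost of a step near the solution, and not the number of steps. Finally, the rank in the $\widetilde O(\sqrt{\rank})$ bound of Lee and Sidford \cite{LS} for linear programming is that of the constraint matrix, whereas ours is that of the solution.

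Section~2 normalizes the problem and recalls path following. Section~3 treats the level set method. Section~4 develops the Newton generation method and proves the main theorem. Section~5 concludes.

\paragraph{Notations.} The spectral norm is $\|\cdot\|_2$. We write $\sigma_i(X)$ for the $i$th largest singular value, with $\sigma_i(X)=0$ for $i>\rank X$. For a symmetric matrix $S$, $n_+(S)$ is the number of its positive eigenvalues and $S_+$ is its projection onto the positive semidefinite cone. We fix $\omega\in(2,3]$ such that matrices of order $s$ can be multiplied, and positive definite ones inverted, in $O(s^\omega)$ operations. Arithmetic and square roots are exact. Eigenvalue decompositions, including SVDs, are exact primitives and are counted separately.

\section{Preliminaries}

We first normalize the data. Take compact SVDs $A_i=U_iD_iV_i^T$ and put $X':=V_1^TXU_2$ and $B':=U_1^TBV_2$. Then
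\[
\|\cA X-B\|^2=\|D_1X'D_2-B'\|^2+\|B\|^2-\|B'\|^2 .
\]
Passing from $X$ to $X'$ increases neither the nuclear norm nor the rank, and it preserves both when $X=V_1X'U_2^T$. So it suffices to solve the problems for $(D_1,D_2,B')$, with $\varrho^2$ decreased by $\|B\|^2-\|B'\|^2$. If the new $\varrho$ is zero, then $X'=D_1^{-1}B'D_2^{-1}$ solves \eqref{eq:cp}. If $B'=0$, then $X'=0$ solves \eqref{eq:ls}. After rescaling, we may therefore assume that
\begin{equation}\label{eq:normal}
A_i\text{ is diagonal},\quad \kappa_i^{-1}I\preceq A_i\preceq I,\quad \kappa=\kappa_1\kappa_2,\quad N=m+n,\quad \|B\|=1,\quad 0<\varrho<1 .
\end{equation}
These reductions do not change the count $k(\lambda)$.

Under \eqref{eq:normal}, $\cA$ is self-adjoint and invertible. Thus \eqref{eq:ls} has a unique solution $X(\lambda)$ for every $\lambda\geqslant0$. Denote its fit by $Y(\lambda):=\cA X(\lambda)$ and its residual by $Z(\lambda):=B-Y(\lambda)$. The optimality condition $\cA Z(\lambda)\in\lambda\partial\|X(\lambda)\|_*$ means that
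\begin{equation}\label{eq:kkt}
\|A_1Z(\lambda)A_2\|_2\leqslant\lambda,\qquad \langle Z(\lambda),Y(\lambda)\rangle=\lambda\|X(\lambda)\|_* .
\end{equation}
The inner product in \eqref{eq:kkt} is nonnegative and $Y(\lambda)+Z(\lambda)=B$. Hence
\begin{equation}\label{eq:size}
\|Y(\lambda)\|\leqslant1,\qquad\|Z(\lambda)\|\leqslant1,\qquad\|X(\lambda)\|\leqslant\kappa,\qquad\|X(\lambda)\|_*\leqslant\kappa\sqrt{N/2}.
\end{equation}

We next recall self-concordance \cite{NN}.

\begin{definition}
Let $\cD$ be a bounded open convex set. A $C^3$ function $\Phi:\cD\to\bR$ with positive definite Hessian is \emph{self-concordant} if it tends to $+\infty$ at the boundary and $|D^3\Phi(w)[h,h,h]|\leqslant2(D^2\Phi(w)[h,h])^{3/2}$ for all $w$ and $h$. It is a \emph{$\nu$-barrier} if in addition $(D\Phi(w)[h])^2\leqslant\nu D^2\Phi(w)[h,h]$ for all $w$ and $h$.
\end{definition}

The third-derivative inequality holds for $-\log\det S$ and for $-\log(1-\|H\|^2)$. It is preserved by affine substitution, addition, multiplication by a constant at least one, and addition of a convex quadratic. The function $-\log(1-\|H\|^2)$ is a $1$-barrier.

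Write $\|h\|_w:=(D^2\Phi(w)[h,h])^{1/2}$, let $\|\cdot\|_w^*$ be the dual norm, and put $\delta(w):=\|\nabla\Phi(w)\|_w^*$. We use three standard facts \cite[Sections 4.1 and 4.2]{Nesterov}.
\begin{enumerate}[(a)]
\item If $a:=\|h\|_w<1$, then $w+h\in\cD$ and $(1-a)^2\nabla^2\Phi(w)\preceq\nabla^2\Phi(w+h)\preceq(1-a)^{-2}\nabla^2\Phi(w)$.
\item If $\delta(w)<1$, the minimizer $\bar w$ of $\Phi$ satisfies $\|w-\bar w\|_w\leqslant\delta(w)/(1-\delta(w))$.
\item A $\nu$-barrier $F$ satisfies $\langle\nabla F(w),w'-w\rangle\leqslant\nu$ for $w\in\cD$ and $w'\in\overline\cD$.
\end{enumerate}
A \emph{Newton step} for $\Phi$ is a move from $w$ to $w+h$ with
\begin{equation}\label{eq:inexact}
\|h+\nabla^2\Phi(w)^{-1}\nabla\Phi(w)\|_w\leqslant\delta(w)/27 .
\end{equation}
The next result is classical. We include its proof because our steps are inexact.

\begin{proposition}\label{prop:path}
Let $F$ be a $\nu$-barrier on $\cD\ni0$ with $\nu\geqslant1$, $\nabla F(0)=0$ and $\nabla^2F(0)\succeq I$. Let $g$ be a convex quadratic. Start from $w=0$ and $t=(10+10\|\nabla g(0)\|)^{-1}$. Repeatedly multiply $t$ by $1+\gamma$, where $\gamma:=1/(20\sqrt\nu)$, and take one Newton step for $\Phi_t:=tg+F$. Then every iterate lies in $\cD$ and satisfies $g(w)-\min_{\overline\cD}g\leqslant2\nu/t$.
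\end{proposition}

\begin{proof}
Let $\delta_t$ be the quantity $\delta$ for $\Phi_t$. We show by induction that $\delta_t(w)\leqslant1/10$, which is true at the start. For $t'=(1+\gamma)t$ we have $\nabla\Phi_{t'}=(1+\gamma)\nabla\Phi_t-\gamma\nabla F$ and $\nabla^2\Phi_{t'}\succeq\nabla^2\Phi_t\succeq\nabla^2F$. Thus
\[
\delta_{t'}(w)\leqslant(1+\gamma)/10+\gamma\sqrt\nu\leqslant1/6,
\]
and the step has local length $a\leqslant28/162$. Integrating (a) along the step and using \eqref{eq:inexact} gives
\[
\delta_{t'}(w+h)\leqslant\frac1{1-a}\Bigl(\frac1{162}+\frac{a^2}{1-a}\Bigr)<\frac1{10}.
\]
Let $w_t$ minimize $\Phi_t$. Convexity of $g$ and (c) give $t(g(w_t)-\min_{\overline\cD}g)\leqslant\nu$. By (b),
\[
t(g(w)-g(w_t))\leqslant\langle\nabla\Phi_t(w)-\nabla F(w),w-w_t\rangle\leqslant(1/10+\sqrt\nu)/9\leqslant\nu .\qedhere
\]
\end{proof}

\section{A level set method with rank control for \eqref{eq:cp}}

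Throughout this section, \eqref{eq:normal} holds and
\[
C:=A_1BA_2,\qquad k(\lambda):=\#\{i\mid\sigma_i(C)>\lambda\}.
\]
We first show that $k(\lambda)$ is at most the rank of $X(\lambda)$ and, up to logarithmic factors, at least its numerical rank. We then use the monotonicity of $k(\lambda)$ to organize the search for $\lambda$.

\subsection{The count $k(\lambda)$ and the singular values of the solution}

\begin{proposition}\label{prop:rank}
Let $\lambda>0$, $k:=k(\lambda)$ and $q:=\max\{1,\lceil\log_2\kappa\rceil\}$. Then:
\begin{enumerate}[(i)]
\item $k\leqslant\rank X(\lambda)$;
\item $\sigma_{kqj+1}(X(\lambda))\leqslant\kappa^3\,9^{-j}$ for every integer $j\geqslant1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $X:=X(\lambda)$. By \eqref{eq:kkt}, $\|C-A_1^2XA_2^2\|_2\leqslant\lambda$. Since $A_1^2XA_2^2$ has the same rank as $X$, this proves (i).

For (ii), assume $X\neq0$ and let $X=U\Sigma V^T$ be a compact SVD. Put $P_1:=U^TA_1^2U$ and $P_2:=V^TA_2^2V$. Every $\Xi\in\partial\|X\|_*$ satisfies $U^T\Xi V=I$, so the optimality condition gives
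\[
P_1\Sigma P_2=U^TCV-\lambda I .
\]
Split $C=C_k+C'$ with $\rank C_k\leqslant k$ and $\|C'\|_2\leqslant\lambda$. The quadratic form of $U^TCV-\lambda I$ is nonpositive on $\ker(C_kV)$, which has codimension at most $k$. Therefore $n_+(P_1\Sigma P_2+P_2\Sigma P_1)\leqslant k$. Set
\[
T:=P_2^{-1/2}P_1P_2^{-1/2},\qquad W:=P_2^{1/2}\Sigma P_2^{1/2}.
\]
Congruence by $P_2^{-1/2}$ yields $n_+(TW+WT)\leqslant k$. The spectrum of $T$ lies in $[\kappa_1^{-2},\kappa_2^2]$.

For $\mu>0$ let $R_\mu:=(T-\mu I)(T+\mu I)^{-1}$. The identity
\[
W-R_\mu WR_\mu=2\mu(T+\mu I)^{-1}(TW+WT)(T+\mu I)^{-1}
\]
shows that $n_+(W-R_\mu WR_\mu)\leqslant k$. The matrices $R_\mu$ are symmetric and commute. If $R$ is a product of $s$ of them, telescoping and the subadditivity of $n_+$ give $n_+(W-RWR)\leqslant ks$. By Weyl's inequality,
\[
\sigma_{ks+1}(W)\leqslant\|R\|_2^2\,\|W\|_2 .
\]
Use each of the $q$ shifts $\mu=2\cdot4^i\kappa_1^{-2}$, $0\leqslant i<q$, exactly $j$ times. Every eigenvalue $x$ of $T$ is within a factor two of one of these shifts, and for that shift $|x-\mu|/(x+\mu)\leqslant1/3$. For the other shifts the ratio is at most one. Hence $\|R\|_2\leqslant3^{-j}$. Finally, $\sigma_i(\Sigma)\leqslant\kappa_2^2\sigma_i(W)$ for all $i$, and $\|W\|_2\leqslant\|X\|_2\leqslant\kappa$.
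\end{proof}

\subsection{A search for $\lambda$ that respects the rank}

The value function is $\varphi(\lambda):=\|Z(\lambda)\|$. Its monotonicity is known \cite{LST}, and bounds for its derivative are given in \cite{MMS}. The following elementary estimates are enough here.

\begin{lemma}\label{lem:value}
For $0\leqslant\lambda<\lambda'$,
\[
\|Z(\lambda')-Z(\lambda)\|\leqslant\kappa\sqrt N(\lambda'-\lambda),\qquad
\|Z(\lambda')-Z(\lambda)\|^2\leqslant\varphi(\lambda')^2-\varphi(\lambda)^2 .
\]
\end{lemma}

\begin{proof}
Let primes refer to $\lambda'$, and put $\Delta:=\|X\|_*-\|X'\|_*$. By \eqref{eq:kkt}, $\langle Z',Y\rangle\leqslant\lambda'\|X\|_*$ and $\langle Z,Y'\rangle\leqslant\lambda\|X'\|_*$. Hence
\[
\|Z'-Z\|^2=\langle Z'-Z,Y-Y'\rangle\leqslant(\lambda'-\lambda)\Delta .
\]
In particular $\Delta\geqslant0$. The first estimate follows from $\Delta\leqslant\|X-X'\|_*\leqslant\kappa\sqrt N\|Z'-Z\|$. The second follows from $\langle Z,Z'-Z\rangle=\langle Z,Y-Y'\rangle\geqslant\lambda\Delta\geqslant0$.
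\end{proof}

Thus $\varphi$ is continuous and nondecreasing, with $\varphi(0)=0$ and $\varphi(\sigma_1(C))=1$. Fix $\lambda^*\in(0,\sigma_1(C))$ with $\varphi(\lambda^*)=\varrho$. Any feasible point of \eqref{eq:cp} with nuclear norm at most $\|X(\lambda^*)\|_*$ also solves the regularized problem at $\lambda^*$. So $X(\lambda^*)$ is the unique solution of \eqref{eq:cp}.

Plain bisection could visit a value of $\lambda$ with very large $k(\lambda)$. Algorithm~\ref{alg:outer} avoids this by first bracketing $\lambda^*$ between two singular values of $C$. A \emph{probe} at $\lambda$ computes $Z$ with $\|Z-Z(\lambda)\|\leqslant\eps':=\eps^2/16$; at $\lambda=0$ it returns $Z=0$. The probe is \emph{high} if $\|Z\|>\varrho+\eps'$, \emph{low} if $\|Z\|<\varrho-\eps'$, and \emph{final} otherwise.

\begin{algorithm}[ht]
\caption{A level set method with rank control for \eqref{eq:cp}}\label{alg:outer}
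\begin{algorithmic}[1]
\Require Data satisfying \eqref{eq:normal} and $\eps\in(0,1/2]$. After any final probe, go to line 3.
\State Probe $\sigma_{2^j}(C)$ for $j=1,2,\ldots$ until a probe is low. Take the bracket $[\sigma_{2^j}(C),\sigma_{2^{j-1}}(C)]$.
\State Probe the midpoint of the bracket. Keep the lower half if the probe is high, and the upper half if it is low. Repeat until the length is at most $\eps/(2\kappa\sqrt N)$.
\State Project the last computed $Z$ onto $\{Z\mid\|Z\|\leqslant\varrho\}$ and return $X=\cA^{-1}(B-Z)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:outer}
Let $r:=\rank X(\lambda^*)$. Algorithm~\ref{alg:outer} makes $O(L)$ probes, each at a value $\lambda$ with $k(\lambda)<2r$. Its output is feasible for \eqref{eq:cp} and satisfies $\|\cA(X-X(\lambda^*))\|\leqslant\eps$.
\end{proposition}

\begin{proof}
A high probe implies $\lambda>\lambda^*$, and a low probe implies $\lambda<\lambda^*$. So $\sigma_{2^j}(C)$ is probed only if $\sigma_{2^{j-1}}(C)>\lambda^*$. In that case $2^{j-1}\leqslant k(\lambda^*)\leqslant r$ by Proposition~\ref{prop:rank}(i), and every $\lambda\geqslant\sigma_{2^j}(C)$ has $k(\lambda)<2^j\leqslant2r$. This covers the probes in both lines. Line 1 makes $O(\log N)$ probes, because a probe at zero is not high. Line 2 makes $O(L)$ probes, because $\sigma_1(C)\leqslant1$.

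Let $\lambda$ be the last value probed. If that probe is final, then $|\varphi(\lambda)^2-\varrho^2|\leqslant4\eps'$. Otherwise $|\lambda-\lambda^*|\leqslant\eps/(2\kappa\sqrt N)$. In both cases Lemma~\ref{lem:value} gives $\|Z(\lambda)-Z(\lambda^*)\|\leqslant\eps/2$, so $\|Z-Z(\lambda^*)\|\leqslant\eps$. The projection in line 3 does not increase this distance.
\end{proof}

\section{A Newton generation method for \eqref{eq:ls}}

Assume \eqref{eq:normal}, and fix $\lambda>0$ and $\eps\in(0,1/2]$. Write $X^*,Y^*,Z^*$ for $X(\lambda),Y(\lambda),Z(\lambda)$. If $k:=k(\lambda)$ is zero, then $X^*=0$, so we assume $k\geqslant1$. With $q$ as in Proposition~\ref{prop:rank}, define
\begin{equation}\label{eq:param}
\begin{gathered}
d:=\min\bigl\{m,\,n,\,kq\lceil\log_9(N\kappa^3/\eps)\rceil\bigr\},\qquad
\ell:=\lceil\log_4(N\kappa/\eps)\rceil,\\
\Theta:=\{4^j\mid j\in\mathbb Z,\ |j|\leqslant\ell\},\qquad J:=|\Theta|,\qquad M:=16^\ell .
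\end{gathered}
\end{equation}
Thus $d=O(kL^2)$ and $J=O(L)$. Let $X_d$ be the SVD of $X^*$ truncated to $d$ terms. Proposition~\ref{prop:rank}(ii) and \eqref{eq:size} give
\begin{equation}\label{eq:tail}
\|X^*-X_d\|_*\leqslant\eps,\qquad 4^{-\ell}\|X^*\|_*\leqslant\eps,\qquad \tfrac32\,4^\ell\|X^*\|_*\leqslant M .
\end{equation}

The method works in rounds. A round starts from a center $Z_c$ and a radius $\rho$ with
\begin{equation}\label{eq:inv}
\|Z_c-Z^*\|\leqslant\rho,\qquad\eps<\rho\leqslant1,
\end{equation}
and produces a point within $\rho/2$ of $Z^*$. The next three subsections analyze one round under \eqref{eq:inv}.

\subsection{The generated relaxation and its error bound}

Compute an SVD of the current fit $Y_c:=B-Z_c$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the complements of its $d$ leading left and right singular vectors. Put $\tau:=\rho/(112\sqrt d)$. For $\theta\in\Theta$ define
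\begin{equation}\label{eq:lmi}
K_\theta(Z):=\begin{bmatrix}\lambda\theta^{-1}A_1^{-2}+\tau\Pi_1&-Z\\-Z^T&\lambda\theta A_2^{-2}+\tau\Pi_2\end{bmatrix},
\qquad E_\theta:=(\tau I-K_\theta(Z_c))_+ .
\end{equation}
Without the terms $\tau\Pi_i$, congruence by $\Diag(\theta^{1/2}A_1,\theta^{-1/2}A_2)$ shows that each inequality $K_\theta(Z)\succeq0$ is equivalent to $\|A_1ZA_2\|_2\leqslant\lambda$. With these terms, the $J$ inequalities are different relaxations of that constraint.

The matrices $E_\theta$ supply an interior starting point. In the variable $w=(H,\eta)\in\bR^{m\times n}\times\bR$, set
\begin{gather*}
Z_w:=Z_c+\rho H,\qquad S_\theta(w):=K_\theta(Z_w)+(1-\eta)E_\theta,\qquad g(w):=\tfrac12\|Z_w-B\|^2+M(1-\eta),\\
\cD:=\{w\mid\|H\|<1,\ |\eta|<1,\ S_\theta(w)\succ0\text{ for all }\theta\in\Theta\}.
\end{gather*}
The subproblem of the round is to minimize $g$ over $\overline\cD$. We write $S_\theta(w)=S_\theta(0)+\cG_\theta w$, where $\cG_\theta$ is linear.

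\begin{lemma}\label{lem:geom}
For every $\theta\in\Theta$ and every direction $h\in\bR^{m\times n}\times\bR$,
\[
S_\theta(0)\succeq\tau I,\qquad\|E_\theta\|\leqslant\tfrac32\rho,\qquad\|\cG_\theta h\|^2\leqslant5\rho^2\|h\|^2 .
\]
Moreover, $0\in\cD$ and $w^*:=((Z^*-Z_c)/\rho,\,1)\in\overline\cD$.
\end{lemma}

\begin{proof}
The matrix $S_\theta(0)=K_\theta(Z_c)+E_\theta$ is the projection of $K_\theta(Z_c)$ onto $\{S\mid S\succeq\tau I\}$. Let $\Pi:=\Diag(\Pi_1,\Pi_2)$. By \eqref{eq:kkt}, $K_\theta(Z^*)\succeq\tau\Pi$, so $K_\theta(Z^*)+\tau(I-\Pi)$ belongs to the same set. Consequently
\[
\|E_\theta\|^2\leqslant2\|Z_c-Z^*\|^2+2d\tau^2\leqslant\tfrac94\rho^2 .
\]
It follows that $\|\cG_\theta(H,\eta)\|\leqslant\sqrt2\rho\|H\|+\frac32\rho|\eta|$, and the Cauchy--Schwarz inequality gives the third estimate. Finally, $S_\theta(w^*)=K_\theta(Z^*)\succeq0$, so the half-open segment $[0,w^*)$ lies in $\cD$.
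\end{proof}

The next theorem is the central step. Its constant does not depend on $A_1$ or $A_2$.

\begin{theorem}\label{th:error}
Every $w\in\overline\cD$ satisfies
\[
\tfrac12\|Z_w-Z^*\|^2\leqslant g(w)-g(w^*)+\rho^2/16 .
\]
\end{theorem}

\begin{proof}
Write $Z:=Z_w$ and $\xi:=1-\eta\geqslant0$. Expanding the square gives
\[
\tfrac12\|Z-Z^*\|^2=\tfrac12\|Z-B\|^2-\tfrac12\|Z^*-B\|^2+\langle Z-Z^*,Y^*\rangle .
\]
By \eqref{eq:kkt}, it is therefore enough to prove
\begin{equation}\label{eq:goal}
\langle Z,Y^*\rangle\leqslant\lambda\|X^*\|_*+M\xi+\rho^2/16 .
\end{equation}

We begin with a rank-one matrix $uv^T$. Put
\[
a:=\|\Pi_1A_1u\|,\qquad b:=\|\Pi_2A_2v\|,\qquad c:=\tfrac12(\|u\|^2+\|v\|^2),
\]
so that $a^2+b^2\leqslant2c$. Test $S_\theta(w)\succeq0$ with the vector $(\theta^{1/2}A_1u,\ \theta^{-1/2}A_2v)$, whose squared norm is at most $2\cdot4^\ell c$. Since $\|E_\theta\|_2\leqslant3/2$, we obtain
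\begin{equation}\label{eq:atom}
\langle Z,\cA(uv^T)\rangle\leqslant\bigl(\lambda+\tfrac32\,4^\ell\xi\bigr)c+\tau\,\psi(a,b),\qquad
\psi(a,b):=\min_{\theta\in\Theta}\tfrac12\bigl(\theta a^2+\theta^{-1}b^2\bigr).
\end{equation}
We claim that
\begin{equation}\label{eq:grid}
\psi(a,b)\leqslant\min\bigl\{c,\ \tfrac54ab+4^{-\ell}c\bigr\}.
\end{equation}
The first bound comes from $\theta=1$. For the second, suppose first that $b\geqslant4^\ell a$. Then $\theta=4^\ell$ gives $\theta a^2\leqslant ab$ and $\theta^{-1}b^2\leqslant2\cdot4^{-\ell}c$. The case $a\geqslant4^\ell b$ is symmetric. In the remaining case, some $\theta\in\Theta$ is within a factor two of $b/a$, and then $\theta a^2+\theta^{-1}b^2\leqslant\frac52ab$.

Next we choose a factorization of $X_d$. Let $X_d=U\Sigma V^T$ be an SVD with $d$ columns. Choose an orthogonal $O\in\bR^{d\times d}$ such that $\Pi_1A_1U\Sigma^{1/2}O$ has mutually orthogonal columns. Let $u_j$ and $v_j$ be the columns of $U\Sigma^{1/2}O$ and $V\Sigma^{1/2}O$, with corresponding numbers $a_j,b_j,c_j$. The rotation changes neither the product of the factors nor their norms, so
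\[
X_d=\sum_{j=1}^du_jv_j^T,\qquad\sum_{j=1}^dc_j=\|X_d\|_* .
\]
By the choice of $O$, the matrices $(\Pi_1A_1u_j)(\Pi_2A_2v_j)^T$ are mutually orthogonal. Their sum is $\Pi_1(\cA X_d)\Pi_2$. Hence
\begin{equation}\label{eq:rotate}
\sum_{j=1}^da_jb_j\leqslant\sqrt d\Bigl(\sum_{j=1}^da_j^2b_j^2\Bigr)^{1/2}=\sqrt d\,\|\Pi_1(\cA X_d)\Pi_2\| .
\end{equation}
By \eqref{eq:tail} and \eqref{eq:inv}, $\|Y_c-\cA X_d\|\leqslant\rho+\eps\leqslant2\rho$. The matrix $\cA X_d$ has rank at most $d$, and $\Pi_1Y_c\Pi_2$ is the error of a best rank-$d$ approximation of $Y_c$. Therefore $\|\Pi_1Y_c\Pi_2\|\leqslant2\rho$, and
\begin{equation}\label{eq:normalpart}
\|\Pi_1(\cA X_d)\Pi_2\|\leqslant4\rho .
\end{equation}

Now apply \eqref{eq:atom} to each $u_jv_j^T$, with the second bound in \eqref{eq:grid}. Apply it also to each term of the SVD of $X^*-X_d$, factored with $\|u\|=\|v\|$, with the first bound. The numbers $c$ of all these terms add up to $\|X^*\|_*$. Summing and using \eqref{eq:tail}, \eqref{eq:rotate} and \eqref{eq:normalpart}, we get
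\[
\langle Z,Y^*\rangle\leqslant\lambda\|X^*\|_*+M\xi+\tau\bigl(5\sqrt d\,\rho+2\eps\bigr).
\]
The last term is at most $7\tau\sqrt d\,\rho=\rho^2/16$, which proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
The proof needs both the scalings and the rotation. With $\theta=1$ alone, the product $ab$ would be replaced by $(a^2+b^2)/2$, which can be much larger. Without the rotation, the rank-one terms could nearly cancel after multiplication by $A_1$ and $A_2$, and \eqref{eq:rotate} would fail.
\end{remark}

\subsection{A barrier with parameter $O(Jd)$}

The usual barrier for $\cD$ is built from $J$ determinants of order $N$, and the general bound for its parameter is of order $JN$. We remove the dimension by subtracting its linearization at the starting point. Put $\beta:=10J\rho^2/\tau^2=10\cdot112^2Jd$ and
\begin{equation}\label{eq:barrier}
F(w):=\sum_{\theta\in\Theta}\Bigl(\tr\bigl(S_\theta(0)^{-1}S_\theta(w)\bigr)-\log\det S_\theta(w)\Bigr)-\beta\log(1-\|H\|^2)-\beta\log(1-\eta^2).
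\end{equation}

\begin{proposition}\label{prop:barrier}
The function $F$ is a $3\beta$-barrier on $\cD$. It satisfies $\nabla F(0)=0$ and $\nabla^2F\succeq2\beta I$.
\end{proposition}

\begin{proof}
Self-concordance follows from the rules in Section~2, since the trace terms are affine and $\beta\geqslant1$. Each summand has zero gradient at $w=0$. The Hessian of the last two terms is at least $2\beta I$.

Let $F_\theta$ be the summand with index $\theta$. Write $S:=S_\theta(w)$, $S_0:=S_\theta(0)$ and $\Gamma:=S^{-1/2}(\cG_\theta h)S^{-1/2}$. Then
\[
DF_\theta(w)[h]=\langle S^{1/2}S_0^{-1}S^{1/2}-I,\Gamma\rangle,\qquad D^2F_\theta(w)[h,h]=\|\Gamma\|^2 .
\]
The matrices $S^{1/2}S_0^{-1}S^{1/2}$ and $S_0^{-1/2}SS_0^{-1/2}$ have the same eigenvalues. Since $\|w\|^2<2$ on $\cD$, Lemma~\ref{lem:geom} gives
\[
\|S^{1/2}S_0^{-1}S^{1/2}-I\|^2=\|S_0^{-1/2}(\cG_\theta w)S_0^{-1/2}\|^2\leqslant10\rho^2/\tau^2=\beta/J .
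\]
Thus $(DF_\theta(w)[h])^2\leqslant(\beta/J)D^2F_\theta(w)[h,h]$. Each of the last two terms of \eqref{eq:barrier} satisfies the same inequality with the constant $\beta$. By the Cauchy--Schwarz inequality these constants add, and their sum is $3\beta$.
\end{proof}

\subsection{The Newton systems}

A Newton system for $tg+F$ has $mn+1$ unknowns. We show that everywhere in $\cD$ it can be handled through a system of order $O(\beta N)$.

\begin{proposition}\label{prop:system}
For any $w\in\cD$ and $t>0$, a Newton step for $tg+F$ can be computed with $J$ eigenvalue decompositions of order $N$ and $O((\beta N)^\omega)$ arithmetic operations. These include the inversion of one positive definite matrix of order at most $4\beta N+1$.
\end{proposition}

\begin{proof}
Let $(s_{\theta i},e_{\theta i})_{i=1}^N$ be orthonormal eigenpairs of $S_\theta(w)$. The determinants contribute the quadratic form
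\begin{equation}\label{eq:hess}
\sum_{\theta\in\Theta}\sum_{i,j=1}^N\frac{\bigl(e_{\theta i}^T(\cG_\theta h)e_{\theta j}\bigr)^2}{s_{\theta i}s_{\theta j}}
\end{equation}
to the Hessian $\cH:=\nabla^2(tg+F)(w)$. Call an eigenvalue small if it is less than $\tau/2$. If $s_{\theta i}$ is small, then $e_{\theta i}^T(\cG_\theta w)e_{\theta i}<-\tau/2$, because $S_\theta(0)\succeq\tau I$. So the total number of small eigenvalues is at most $4\tau^{-2}\sum_\theta\|\cG_\theta w\|^2\leqslant4\beta$.

The terms of \eqref{eq:hess} in which neither eigenvalue is small add up to at most
\[
4\tau^{-2}\sum_{\theta\in\Theta}\|\cG_\theta h\|^2\leqslant2\beta\|h\|^2 .
\]
Let $\widetilde\cH$ be $\cH$ with these terms removed. It still contains the Hessian of the last two terms of \eqref{eq:barrier}, so $\widetilde\cH\succeq2\beta I$. Hence $\widetilde\cH\preceq\cH\preceq2\widetilde\cH$. The iteration
\[
h\leftarrow h-\tfrac23\widetilde\cH^{-1}\bigl(\cH h+\nabla(tg+F)(w)\bigr)
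\]
therefore reduces the error in the local norm by a factor three. Three iterations from $h=0$ give \eqref{eq:inexact}.

It remains to apply $\widetilde\cH^{-1}$. We have $\widetilde\cH=\Lambda+\cK^*\cK$, where $\Lambda$ acts as a positive scalar on each of the two components of $h$. The map $\cK$ has one row for each remaining unordered pair $\{i,j\}$ in \eqref{eq:hess}, and one row for the rank-one part of the Hessian of $-\beta\log(1-\|H\|^2)$. Thus it has at most $4\beta N+1$ rows, and
\[
\widetilde\cH^{-1}=\Lambda^{-1}-\Lambda^{-1}\cK^*(I+\cK\Lambda^{-1}\cK^*)^{-1}\cK\Lambda^{-1}.
\]
Computing the gradient, or applying $\cH$, $\cK$ or $\cK^*$, takes $O(J)$ matrix products of order $N$.

Split each eigenvector as $e=(e',e'')\in\bR^m\times\bR^n$. The row of $\cK$ with index $(\theta,i,j)$ is a known multiple of
\[
\Bigl(\rho\bigl(e_{\theta i}'(e_{\theta j}'')^T+e_{\theta j}'(e_{\theta i}'')^T\bigr),\ \ e_{\theta i}^TE_\theta e_{\theta j}\Bigr).
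\]
All inner products among the vectors $e'$, all those among the vectors $e''$, and all the numbers $e_{\theta i}^TE_\theta e_{\theta j}$ are obtained from $O(J^2)$ matrix products. The entry of $\cK\Lambda^{-1}\cK^*$ for two such rows then costs $O(1)$ operations. The entries for the extra row cost one application of $\cK$. The total work is $O(J^2N^\omega+(\beta N)^\omega)=O((\beta N)^\omega)$.
\end{proof}

\subsection{The algorithm and its complexity}

Algorithm~\ref{alg:inner} collects the steps above.

\begin{algorithm}[ht]
\caption{A Newton generation method for \eqref{eq:ls}}\label{alg:inner}
\begin{algorithmic}[1]
\Require Data satisfying \eqref{eq:normal}, $\lambda>0$ with $k(\lambda)\geqslant1$, and $\eps\in(0,1/2]$.
\State Choose the parameters \eqref{eq:param}. Set $Z_c=0$ and $\rho=1$.
\While{$\rho>\eps$}
\State Generate $\Pi_1$ and $\Pi_2$ from an SVD of $B-Z_c$. Form the matrices $E_\theta$ in \eqref{eq:lmi}.
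\State Run the scheme of Proposition~\ref{prop:path} for $g$ and $F$, with $\nu=3\beta$, until $t\geqslant32\nu/\rho^2$.
\State With $w$ the last iterate, set $Z_c\leftarrow Z_w$ and $\rho\leftarrow\rho/2$.
\EndWhile
\State Return $Z_c$ and $X=\cA^{-1}(B-Z_c)$.
\end{algorithmic}
\end{algorithm}

We state the main result for the original data. The counts exclude the one-time change of bases in Section~2, which takes the SVDs of $A_1$ and $A_2$ and four matrix products.

\begin{theorem}\label{th:main}
Let $\cA X=A_1XA_2$ with arbitrary nonzero $A_1$ and $A_2$. Let $\eps\in(0,1/2]$ and $L=\log(N\kappa/\eps)$. In exact arithmetic, the following statements hold.
\begin{enumerate}[(i)]
\item Let $X^*$ solve \eqref{eq:ls} with $\lambda>0$ and $k:=k(\lambda)\geqslant1$. Then $k\leqslant\rank X^*$, and Algorithm~\ref{alg:inner} returns $X$ with $\|\cA(X-X^*)\|\leqslant\eps\|B\|$ after $\lceil\log_2(1/\eps)\rceil$ rounds and
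\[
O\bigl(\sqrt k\,L^{7/2}\bigr)
\]
Newton steps. In total it uses $O(\sqrt k\,L^{9/2})$ eigenvalue decompositions of order at most $N$ and $k^{\omega+1/2}N^\omega L^{O(1)}$ arithmetic operations.
\item Let $X^*$ solve \eqref{eq:cp} with $0<\varrho<\|B\|$, and let $r:=\rank X^*$. Run Algorithm~\ref{alg:outer} with its probes computed by Algorithm~\ref{alg:inner}. Without knowledge of $r$, it returns a feasible $X$ with $\|\cA(X-X^*)\|\leqslant\eps\|B\|$ after
\[
O\bigl(\sqrt r\,L^{9/2}\bigr)
\]
Newton steps. In total it uses $O(\sqrt r\,L^{11/2})$ eigenvalue decompositions of order at most $N$ and $r^{\omega+1/2}N^\omega L^{O(1)}$ arithmetic operations.
\end{enumerate}
\end{theorem}

\begin{proof}
By Section~2 we may assume \eqref{eq:normal}.

(i) The inequality $k\leqslant\rank X^*$ is Proposition~\ref{prop:rank}(i). Condition \eqref{eq:inv} holds in the first round by \eqref{eq:size}. Suppose it holds at the start of a round. By Propositions~\ref{prop:path} and~\ref{prop:barrier} and Lemma~\ref{lem:geom}, line 4 ends with
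\[
g(w)-g(w^*)\leqslant2\nu/t\leqslant\rho^2/16 .
\]
Theorem~\ref{th:error} gives $\|Z_w-Z^*\|^2\leqslant\rho^2/4$. By induction, the output satisfies $\|\cA(X-X^*)\|=\|Z_c-Z^*\|\leqslant\eps$.

In every round, $\nu=O(Jd)=O(kL^3)$ and $\|\nabla g(0)\|\leqslant M+2$. Since $\log(\nu M/\eps^2)=O(L)$, a round takes $O(\sqrt\nu\,L)=O(\sqrt k\,L^{5/2})$ Newton steps. There are $O(L)$ rounds. Line 3 uses $J+1$ decompositions, and Proposition~\ref{prop:system} bounds the cost of each Newton step. The stated totals follow.

(ii) By Proposition~\ref{prop:outer} there are $O(L)$ probes, each with $k(\lambda)<2r$. Those with $\lambda=0$ or $k(\lambda)=0$ are explicit. The others require accuracy $\eps^2/16$, which changes $L$ by a constant factor. Apply (i) to each of them.
\end{proof}

\begin{remark}
Under \eqref{eq:normal}, the output satisfies $\|X-X^*\|_*\leqslant\kappa\sqrt N\eps$. Dividing $\eps$ by $\kappa\sqrt N$ changes $L$ by a constant factor. The same bounds therefore hold for accuracy $\eps$ in the solution itself and in the optimal value of the normalized problem.
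\end{remark}

The bound on the number of steps extends to operators that are comparable to \eqref{eq:kron}, provided a bound on the rank is supplied. An example is regression with a design of full column rank and entrywise weights of bounded ratio.

\begin{corollary}
Let $A_1,A_2$ be as in \eqref{eq:normal}, let $\|B\|=1$, and let $\cA$ be any linear map with
\[
\chi^{-1}\|A_1XA_2\|\leqslant\|\cA X\|\leqslant\|A_1XA_2\|\qquad\text{for all }X .
\]
Let $X^*$ solve \eqref{eq:ls} with $\lambda>0$. Suppose that $A_1$, $A_2$, $\chi$ and an integer $r\geqslant\max\{1,\rank X^*\}$ are given. Then a matrix $X$ with $\|\cA(X-X^*)\|\leqslant\eps\leqslant1/2$ can be computed in $O(\chi\sqrt r\log^{5/2}(N\chi\kappa_1\kappa_2/\eps))$ Newton steps.
\end{corollary}

\begin{proof}
Write $\cA X=\cB(A_1XA_2)$, so that $\cB$ is injective, $\|\cB\|\leqslant1$ and $\|\cB^\dagger\|\leqslant\chi$. Put $y^*:=B-\cA X^*$, $Y^*:=A_1X^*A_2$ and $Z^*:=\cB^*y^*$. Then \eqref{eq:kkt} holds for $(X^*,Y^*,Z^*)$, $\|y^*\|\leqslant1$, and $\|X^*\|\leqslant\chi\kappa_1\kappa_2$.

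Run Algorithm~\ref{alg:inner} on the residual $y$, starting from $y_c=0$, with the invariant $\|y_c-y^*\|\leqslant\rho$ and with
\[
y_w:=y_c+\rho H,\quad Z_c:=\cB^*y_c,\quad Z_w:=\cB^*y_w,\quad Y_c:=\cB^\dagger(B-y_c).
\]
Use the objective $g(w):=\frac12\|y_w-B\|^2+M(1-\eta)$. Take $d:=\min\{m,n,r\}$ and $\tau:=\rho/(112\chi\sqrt d)$, and use $\chi\kappa_1\kappa_2$ in place of $\kappa$ in the definition of $\ell$. Then $X_d=X^*$ and \eqref{eq:tail} holds.

Because $\|\cB^*\|\leqslant1$, Lemma~\ref{lem:geom} and Proposition~\ref{prop:barrier} remain valid, with $w^*=((y^*-y_c)/\rho,1)$ and $\beta=10J\rho^2/\tau^2=O(J\chi^2r)$. Because $\|Y_c-Y^*\|\leqslant\chi\rho$, the right side of \eqref{eq:normalpart} becomes $2\chi\rho$. The new $\tau$ absorbs the factor $\chi$, so \eqref{eq:goal} still holds. Since $\langle B-y^*,y_w-y^*\rangle=\langle Y^*,Z_w-Z^*\rangle$, Theorem~\ref{th:error} holds with $y_w-y^*$ on the left. Each round thus halves $\rho$, and the steps are counted as in Theorem~\ref{th:main}(i). The output is $X=\cA^\dagger(B-y_c)$.
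\end{proof}

\section{Conclusion and future work}

For nuclear norm multivariate regression, a solution of rank $r$ can be computed to high accuracy in $\widetilde O(\sqrt r)$ Newton steps, each reducible to a linear system of order $\widetilde O(rN)$. This holds for the constrained and the regularized problem, from a cold start and for all data. The condition number enters only through logarithms.

The result is a complexity bound. We have not optimized its constants, analyzed it in finite precision or tested the method numerically. Two questions remain open here. One is whether the factor $r^\omega$ in the cost of a Newton step can be reduced. The other is whether a method as simple as proximal generation can exploit the error bound of Theorem~\ref{th:error}. Sampling operators would need a different idea, since \eqref{eq:rotate} and \eqref{eq:normalpart} rely on $\cA$ mapping rank-one matrices to rank-one matrices.

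\end{document}
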